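# Identification of a Kalman Filter: A Single Local Solution Among All Stabilizing Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Kalman gain is fitted by the prediction error method, local solutions are known to be consistent if the search is confined to a uniformly stable set. This paper removes that restriction. With probability one, for every sufficiently long dataset, the empirical cost has exactly one local minimizer in the entire set of stabilizing gains. This minimizer is global on that set and converges to the true gain at the rate $N^{-1/2}\log N$. Every other stabilizing stationary point has a direction of negative curvature and a stability margin below $1/N$. For a single output the margin is at most $N^{-2+o(1)}$, and an example attains this exponent. We also settle a conjecture of Simpson and Diehl: a bounded cost forces uniform stability among stable or marginally stable gains, but not among arbitrary gains. The uniqueness theorem extends to joint maximum likelihood estimation of the gain and the innovation covariance.

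**Keywords:** System identification, Kalman filtering, prediction error methods, non-convex optimization, moving average models.

## 1. Introduction

The gain of a Kalman filter depends on noise covariances that are seldom known. A common remedy is to fit the gain to data by the Prediction Error Method (PEM) or by Maximum Likelihood Estimation (MLE) (Ljung, 1999). Both costs are non-convex, so a numerical solver only delivers a local solution. Simpson and Diehl (2026) proved that the limiting PEM cost has a single stationary point, and deduced that local solutions are consistent. Their consistency theorem needs a uniform stability bound. If imposed as a constraint, this bound must be fixed in advance and be loose enough to admit the unknown true gain. Can a local minimizer be trusted when all we know is that it stabilizes the filter?

We show that it can, for any number of outputs and with no further assumption on the system or the noise. *Almost surely, from some sample size on, the empirical cost has one and only one stabilizing local minimizer.* Uniform convergence of the cost cannot give this result. Such convergence fails near the stability boundary, and with several outputs the stabilizing gains form an unbounded set. Spurious stabilizing stationary points do in fact recur for arbitrarily large samples, so the proof has to use second-order information.

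Earlier landscape results mostly concern expected costs. These include the theorem of Åström and Söderström (1974) on ARMA models, the analyses of gradient methods for the Kalman gain by Talebi et al. (2023) and Belabbas and Olshevsky (2025), and the second-order analysis of LQG control by Zheng and Tang (2026). Passing to the empirical cost on a fixed compact set is classical (Gerencsér, 1990; Ljung, 1999). The consistency theorems of Hannan (1973) and Dunsmuir and Hannan (1976) concern global optimizers. For the exact moving average likelihood, which differs from the conditional one used here, critical points on the boundary were studied by Anderson and Takemura (1986) and Améndola and Riffo (2026). We know of no earlier proof that the empirical cost has a unique local minimizer on the whole stability region, even for scalar moving averages.

**Outline of this paper.** Sections 2 and 3 introduce the model, the cost and the known result. Section 4 proves the main theorem. Section 5 gives two examples that show its limits, and Section 6 treats MLE. Section 7 lists open questions.

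**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $c$ for positive constants that may change between occurrences. For nonnegative sequences indexed by an infinite set of sample sizes $N$:

- $a\lesssim b$ means that, for every $\varepsilon>0$, eventually $a\le N^{\varepsilon}b$.
- $a\approx b$ means $a\lesssim b$ and $b\lesssim a$.
- $a\ll b$ means that, for some $\varepsilon>0$, eventually $a\le N^{-\varepsilon}b$.

If $b\lesssim a$ fails, then $a\ll b$ along a subsequence.

## 2. Problem Statement

The data $(u_k,y_k)_{k=0}^N$ come from the innovation model
$$
x_{k+1}=Ax_k+Bu_k+L^\star e_k,\qquad y_k=Cx_k+e_k, \tag{1}
$$
with $x_k\in\mathbb R^n$ and $y_k,e_k\in\mathbb R^q$. The unknown is $L^\star\in\mathbb R^{n\times q}$. The following hypotheses hold throughout. They are those of Simpson and Diehl (2026), without their uniform stability assumption.

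**Assumption 1.**

a) $A,B,C,x_0$ are known, $(A,C)$ is observable, and $\operatorname{rank}C=q$.

b) $F_\star:=A-L^\star C$ satisfies $\rho(F_\star)<1$.

c) The $e_k$ are independent and centered, with $\mathbb E[e_ke_k^\top]=S^\star\succ0$ and $\sup_k\mathbb E|e_k|^4<\infty$.

For a gain $L$, write $F=A-LC$ and $\Delta=L-L^\star$. We work on
$$
\mathcal L=\{L:\rho(F)<1\},\qquad \bar{\mathcal L}=\{L:\rho(F)\le1\}.
$$
These sets can be unbounded. For $A=0$ and $C=I$, they contain every nilpotent matrix.

## 3. The prediction error method

The filter with gain $L$ starts at $\hat x_0=x_0$ and computes
$$
r_k=y_k-C\hat x_k,\qquad \hat x_{k+1}=A\hat x_k+Bu_k+Lr_k .
$$
For a fixed $W\succ0$, the PEM cost is the polynomial
$$
V_N(L)=\operatorname{Tr}(WR_N(L)),\qquad R_N(L)=\frac1N\sum_{k=1}^N r_kr_k^\top .
$$
Let $z$ be the unit delay. Subtracting (1) from the filter gives $r=Ge$, where
$$
T(z)=C(I-zF)^{-1},\qquad G(z)=G_L(z)=I-zT(z)\Delta=\sum_{k\ge0}G_kz^k .
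$$
In particular, $r_0=e_0$ does not depend on $L$. Subtracting the filters with gains $L+D$ and $L$ gives
$$
G_{L+D}=(I+zTD)^{-1}G_L. \tag{2}
$$
We write $\partial_DG=-zTDG$ for the derivative in the direction $D$. On $\mathcal L$, the limiting quantities are
$$
\bar R(L)=\sum_kG_kS^\star G_k^\top,\qquad \bar V(L)=\operatorname{Tr}(W\bar R(L)).
$$

We measure stability by $\tau(L)=\sum_{k\ge0}|F^k|^2\in[1,\infty]$. On $\mathcal L$ we have $\tau=\operatorname{Tr}P$, where $P=FPF^\top+I$. Since $P\succeq I$ and $FPF^\top\preceq(1-1/\tau)P$,
$$
|F^k|^2\le\tau(1-1/\tau)^k. \tag{3}
$$
Also $|\Delta|\le c\sqrt\tau$, because $C$ has full row rank. The sets $\mathcal L(t)=\{\tau\le t\}$ are therefore compact and uniformly stable, and their union is $\mathcal L$. The functions $\tau$ and $\bar R$ are rational on $\mathcal L$, since they come from Lyapunov equations.

**Consistency under uniform stability.** Applied to the sets $\mathcal L(t)$, the known result reads as follows.

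**Theorem 1** (Simpson and Diehl, 2026, Theorems 2 and 3). *For every $W\succ0$, the only stationary point of $\bar V$ in $\mathcal L$ is $L^\star$. For fixed $t$, any sequence of stationary points of $V_N$ in $\mathcal L(t)$ converges almost surely to $L^\star$.*

## 4. Uniqueness and consistency of local solutions

The difficulty is to control stationary points at which $\tau$ exceeds a small power of $N$. We show that $G$ must have a sharp frequency peak at such a point, and that a peak produces negative curvature.

Signals are sequences $v=(v_0,\dots,v_N)$, with inner product $\langle v,v'\rangle=\sum_kv_k^*v_k'$, norm $\|v\|$, and transform $\hat v(z)=\sum_kv_kz^k$. A matrix function $f$ analytic in the open unit disk acts on signals by truncated convolution, and $f^*$ is the adjoint operator. Put $\sigma=1-1/N$. Let $\|f\|_p$ be the $L^p$ norm on the circle $|z|=\sigma$, with normalized measure. Since $\sigma^{-N}\le4$ for $N\ge2$, Parseval's identity gives
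$$
\|fv\|\le4\|f\hat v\|_2\le4\|f\|_\infty\|v\|. \tag{4}
$$

The next three lemmas are proved in the Appendix. The first contains all the probability needed in this section.

**Lemma 2** (Uniform estimates for the noise). *There are a constant $b>0$ and an event of probability one on which the following hold. The functions in b) and c) may depend on $N$ and on the data.*

*a) For $j=0,1,2$, $N\ge2$ and $L\in\mathcal L$, with $c$ depending on the realization,*
$$
|\nabla^j\bar R|\le c\tau^b,\qquad|\nabla^jR_N-\nabla^j\bar R|\le c\tau^bN^{-1/2}\log N .
$$

*b) Let $f=p/a$, where $p$ is a matrix polynomial with $q$ columns and $a$ is a scalar polynomial without zeros in $|z|<1$. If their degrees are bounded independently of $N$, then*
$$
\|fe\|^2\approx\sum_{k=1}^N|(fe)_k|^2\approx N\|f\|_2^2 .
$$

*c) Let $H,E$ be $q\times q$ and analytic in $|z|<1$. Put $s=He$ and $\Lambda=\|H\|_\infty$. Then*
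$$
|\langle s,Ee\rangle|\lesssim N\Lambda\|E\|_1,\qquad|\langle s,Es\rangle|\lesssim N\Lambda^2\|E\|_1,
$$
$$
\|Es\|+\|E^*s\|\lesssim\sqrt N\,\Lambda\|E\|_2 .
$$

We fix a realization in this event for the rest of the section.

**Lemma 3** (Coercivity). *On $\mathcal L$ we have $\tau\le c\bar V^{\,q}$. If $L_N\in\bar{\mathcal L}$ and $\tau(L_N)\gg1$, then $\|G_{L_N}\|_2\gg1$.*

The third lemma finds a change of gain that nearly rescales a large $G$. In it, $\sigma\in[1/2,1)$ is a free parameter. Put $\Gamma=\sum_k\sigma^{2k}G_kG_k^\top\succeq I$ and consider either normalization
$$
g=\operatorname{Tr}(W\Gamma),\qquad M=(W/g)^{1/2},\qquad\mathcal X=\{I/2\}, \tag{5}
$$
$$
g=\det\Gamma,\qquad M=(q\Gamma)^{-1/2},\qquad\mathcal X=\{X\in\mathbb R^{q\times q}:\operatorname{Tr}X=1/2\}. \tag{6}
$$
In both cases $\|MG\|_2=1$. The second is used in Section 6.

**Lemma 4** (A rescaling direction). *There are $\alpha,c,g_0>0$ such that, whenever $L\in\bar{\mathcal L}$, $\sigma\in[1/2,1)$ and $g\ge g_0$, some $D\in\mathbb R^{n\times q}$ and $X\in\mathcal X$ satisfy*
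$$
\|M(\partial_DG-XG)\|_1\le c\,g^{-\alpha}\,\|MG\|_\infty\log\frac1{1-\sigma}.
$$

To analyze peaks we use the classical Takenaka–Malmquist basis (Garcia et al., 2016). Order the eigenvalues of $F$ as $|\lambda_1|\le\dots\le|\lambda_n|\le1$. In the variable $\zeta=z/\sigma$, put
$$
\delta_i=1-\sigma^2|\lambda_i|^2,\qquad\varphi_i=\frac1{1-\sigma\lambda_i\zeta}=\frac1{1-\lambda_iz},\qquad\Theta_j=\prod_{i\le j}(\zeta-\sigma\bar\lambda_i)\varphi_i .
$$
The $\delta_i$ are nonincreasing, $|\Theta_j|=1$ on $|\zeta|=1$, and
$$
\|\varphi_i\|_1\lesssim1,\quad\|\varphi_i\|_2=\delta_i^{-1/2},\quad\|\varphi_i\|_\infty\le2/\delta_i,\quad\delta_i\le1-|\lambda_i|^2+2/N. \tag{7}
$$
The functions $\Theta_{i-1}\varphi_i$ are orthogonal in the Hardy space $H^2$ of the variable $\zeta$. Their span is $\{p\varphi_1\cdots\varphi_n:\deg p<n\}$, which is the orthogonal complement of $\Theta_nH^2$. For any constant matrix $M$ and any $x\in\mathbb C^n$, the function $h=MTx$ therefore expands as
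$$
h=\sum_i\delta_i\beta_i\Theta_{i-1}\varphi_i,\qquad\beta_i=\int h\,\overline{\Theta_{i-1}\varphi_i},\qquad\|h\|_2^2=\sum_i\delta_i|\beta_i|^2. \tag{8}
$$

If $\beta_j\ne0$ and $\xi=\beta_j/|\beta_j|$, then
$$
|\beta_j|\le(n\delta_j)^{1/2}\|\varphi_j\xi^*h\|_2. \tag{9}
$$
To see this, let $\Theta=\Theta_n/\Theta_{j-1}$. The entries of $h$ are orthogonal to $\Theta_n\varphi_j$, so $\Theta_{j-1}\varphi_j$ may be multiplied by $1-\overline{\Theta(0)}\Theta$ in the formula for $\beta_j$. This factor has squared norm $1-|\Theta(0)|^2\le\sum_{i\ge j}\delta_i\le n\delta_j$. The Cauchy–Schwarz inequality gives (9).

Finally, for $\varphi=(1-\lambda z)^{-1}$ with $|\lambda|\le1$, we have the standard positive-real identity between operators on signals
$$
\Pi:=\varphi+\varphi^*-I=\varphi^*(I-|\lambda|^2z^*z)\varphi\succeq(1-|\lambda|^2)\varphi^*\varphi. \tag{10}
$$

**Proposition 5** (Peaks create negative curvature). *Let $L=L_N\in\bar{\mathcal L}$, and let $M=M_N$ be real invertible matrices. Suppose that $H=MG$ satisfies $\|H\|_2\lesssim1$ and $\Lambda:=\|H\|_\infty\gg1$, and that $L$ is a stationary point of $L'\mapsto\|MG_{L'}e\|^2$. Then, along a subsequence, $1-\rho(F)\ll1/N$ and the Hessian of this function at $L$ has a negative eigenvalue.*

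*Proof.* Put $s=He$, so that $\|s\|^2\lesssim N$. By (2), replacing $L$ by $L+tDM$ replaces $s$ by $(I+tK)^{-1}s$, where $K=zMTD$. Expanding in $t$,
$$
\|(I+tK)^{-1}s\|^2=\|s\|^2-2t\langle s,Ks\rangle+t^2\big(2\langle(K+K^*)s,Ks\rangle-\|Ks\|^2\big)+O(t^3). \tag{11}
$$
Stationarity gives $\langle s,Ks\rangle=0$ for every real $D$, and by linearity for every complex $D$.

*Step 1: isolating one pole.* We have $H=M-zMT\Delta$ and $|M|=|H(0)|\lesssim1$. So some column $h$ of $MT\Delta$ satisfies $\|h\|_\infty\approx\Lambda$ and $\|h\|_2\lesssim1$. By (7) and (8), $|\beta_i|\lesssim\Lambda$ and $\|h\|_\infty\le2\sum_i|\beta_i|$. After passing to a subsequence, there is an index $j$ with
$$
|\beta_j|\approx\Lambda,\qquad|\beta_i|\ll\Lambda\quad(i>j).
$$
Drop the index from $\lambda_j,\delta_j,\varphi_j$, and put $\xi=\beta_j/|\beta_j|$ and $\psi=\varphi\xi^*H$. From (8) we get $\delta\Lambda^2\lesssim1$. Also $\|\psi\|_2\ge\sigma\|\varphi\xi^*h\|_2-|M|\delta^{-1/2}$. With (9), this gives
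$$
\delta\ll1,\qquad\|\psi\|_2\gtrsim\Lambda\delta^{-1/2}. \tag{12}
$$

The finite-dimensional space $\{MTx:x\in\mathbb C^n\}$ is invariant under $f\mapsto(f-f(0))/\zeta$, which replaces $x$ by $\sigma Fx$. It therefore contains the orthogonal projection of $\overline{\Theta_{j-1}}h$ onto $H^2$. This projection removes the terms $i<j$ of (8). Dividing it by $\delta|\beta_j|$, we find $x\in\mathbb C^n$ with
$$
MTx=\varphi\xi+\eta,\qquad\eta=\sum_{i>j}\frac{\delta_i\beta_i}{\delta|\beta_j|}\frac{\Theta_{i-1}}{\Theta_{j-1}}\varphi_i .
$$
Since $\delta_i\le\delta$ for $i>j$, (7) gives $\|\eta\|_1\ll1$ and $\|\eta\|_2\ll\delta^{-1/2}$. The complex direction $D_1=\lambda x\xi^*$ thus corresponds to
$$
K_1=(\varphi-1)\xi\xi^*+E,\qquad\|E\|_1\ll1,\quad\|E\|_2\ll\delta^{-1/2}, \tag{13}
$$
where $E=\lambda z\eta\xi^*$.

*Step 2: the first-order condition.* Put $w=\xi^*s$. From $\langle s,K_1s\rangle=0$ and Lemma 2c,
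$$
\langle w,\Pi w\rangle=\|w\|^2-2\operatorname{Re}\langle s,Es\rangle\ll N\Lambda^2. \tag{14}
$$
By (12) and Lemma 2b, $\|\varphi w\|^2=\|\psi e\|^2\gtrsim N\Lambda^2/\delta$. Hence (10) and (14) give $1-|\lambda|^2\ll\delta$. The last inequality in (7) turns this into $1-|\lambda|^2\ll1/N$, which proves the claim on the margin.

*Step 3: the curvature.* Take the real direction $D=D_1+\bar D_1$ and the corresponding $K$. By (4) and (7), the operator norm of $\Pi$ is at most $c/\delta$. As $\Pi\succeq0$, (14) yields $\|\Pi w\|^2\ll N\Lambda^2/\delta$. Since $s$ is real,
$$
(K+K^*)s=2\operatorname{Re}\big[\xi(\Pi-I)w+(E+E^*)s\big].
$$
Using (13) and Lemma 2c, we obtain
$$
\|(K+K^*)s\|\ll\sqrt N\,\Lambda\delta^{-1/2}. \tag{15}
$$

It remains to bound $\|Ks\|$ from below. Let $K_0$ be the sum of $(\varphi-1)\xi\xi^*$ and the function with conjugate Taylor coefficients. On $|z|=\sigma$ we have $2\operatorname{Re}\varphi-1=\delta|\varphi|^2$, and likewise with $\bar\lambda$ in place of $\lambda$. Thus
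$$
K_0(z)+K_0(z)^*\succeq\delta|\varphi(z)|^2\xi\xi^*-2I .
$$
Multiplying by $H(z)^*$ and $H(z)$ and taking traces gives $\delta|\psi|^2\le2\Lambda|K_0H|+2\Lambda^2$ on the circle. Therefore
$$
\delta\|\psi\|_4^2\le2\Lambda\|K_0H\|_2+2\Lambda^2 .
$$
Hölder's inequality, (12) and $\|\psi\|_1\lesssim\Lambda$ give
$$
\|\psi\|_4^2\ge\|\psi\|_2^3/\|\psi\|_1\gtrsim\Lambda^2\delta^{-3/2}.
$$
As $\delta\ll1$, it follows that $\|K_0H\|_2\gtrsim\Lambda\delta^{-1/2}$. By (13), $\|(K-K_0)H\|_2\ll\Lambda\delta^{-1/2}$. Lemma 2b, applied to $KH$, now gives $\|Ks\|\gtrsim\sqrt N\,\Lambda\delta^{-1/2}$. Together with (15), this makes the coefficient of $t^2$ in (11) negative for large $N$. ∎

**Theorem 6** (A single stabilizing local solution). *Under Assumption 1, almost surely, the following hold for all sufficiently large $N$.*

*a) $V_N$ has exactly one local minimizer $\hat L_N$ in $\mathcal L$. It is the unique global minimizer on $\bar{\mathcal L}$, and $|\hat L_N-L^\star|=O(N^{-1/2}\log N)$.*

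*b) At every other stationary point $L\in\bar{\mathcal L}$, the Hessian $\nabla^2V_N(L)$ has a negative eigenvalue, and $1-\rho(A-LC)<1/N$.*

*c) If $q=1$, these other stationary points satisfy $1-\rho(A-LC)\le N^{-2+o(1)}$, uniformly.*

*Proof. Step 1: the inner region.* We have
$$
\bar V(L^\star+D)=\bar V(L^\star)+\sum_k|W^{1/2}CF_\star^kD(S^\star)^{1/2}|^2+O(|D|^3).
$$
The pair $(F_\star,C)$ is observable, so $\nabla^2\bar V\succ0$ on a closed ball $\mathcal B\subset\mathcal L$ centered at $L^\star$.

For large $t$, the minimum of $|\nabla\bar V|$ over $\mathcal L(t)\setminus\operatorname{int}\mathcal B$ is positive, by Theorem 1 and compactness. It is a semialgebraic function of $t$, so it eventually exceeds $t^{-b'}$ for some $b'>0$ (fact (S2) in the Appendix). Choose $\gamma>0$ with $\gamma(b+b')<1/2$. By Lemma 2a, $V_N-\bar V$ and its first two derivatives are $o(N^{-\gamma b'})$, uniformly on $\mathcal L(N^\gamma)$.

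For large $N$, all stationary points in $\mathcal L(N^\gamma)$ therefore lie in $\mathcal B$. On $\mathcal B$, the functions $V_N$ are uniformly strongly convex, and $\nabla V_N(L^\star)=O(N^{-1/2}\log N)$. So there is exactly one such point $\hat L_N$. It is a local minimizer and obeys the stated rate.

By Lemma 3, $\bar V$ has compact sublevel sets, and hence $\inf_{\mathcal L\setminus\mathcal B}\bar V>\bar V(L^\star)$. Thus $\hat L_N$ is eventually the unique minimizer on $\mathcal L(N^\gamma)$.

*Step 2: values in the outer region.* Use normalization (5). For any sequence $L_N\in\bar{\mathcal L}\setminus\mathcal L(N^\gamma)$, Lemmas 2b and 3 give
$$
V_N(L_N)\approx g\gg1. \tag{16}
$$
So $\hat L_N$ is eventually the unique minimizer on $\bar{\mathcal L}$.

*Step 3: stationary points in the outer region.* Suppose b) fails for infinitely many $N$, at points $L_N$. By Step 1 they lie outside $\mathcal L(N^\gamma)$. Put $H=MG$, $s=He$ and $\Lambda=\|H\|_\infty$. Take $D$ from Lemma 4 and put $E=M(\partial_DG-G/2)$. Since $M^\top M$ is a multiple of $W$, stationarity gives
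$$
0=\langle s,M(\partial_DG)e\rangle=\tfrac12\|s\|^2+\langle s,Ee\rangle .
$$
By Lemmas 2 and 4,
$$
N\lesssim\|s\|^2\lesssim N\Lambda\|E\|_1\lesssim N\Lambda^2g^{-\alpha}.
$$
Hence $\Lambda\gg1$. By Proposition 5, both conclusions of b) hold along a subsequence of the $L_N$, a contradiction. This proves b). It also completes a), because a local minimizer in the open set $\mathcal L$ is stationary and has a positive semidefinite Hessian.

*Step 4: a single output.* Let $q=1$ and take any sequence of stationary points in the outer region. Apply (8) to $h=T\Delta=(1-G)/z$, which satisfies $\|h\|_2\approx\|G\|_2\gg1$. Choose $j$ with $\delta_j|\beta_j|^2\ge\|h\|_2^2/n$, and drop the index from $\lambda_j,\delta_j,\varphi_j$. By (9), $\|\varphi h\|_2\ge\|h\|_2/(n\delta)$, and so $\|\varphi G\|_2\gtrsim\|G\|_2/\delta$.

By observability, $F$ has an eigenvector $x$ for $\lambda$ with $Cx=1$. Then $Tx=\varphi$, and stationarity in the direction $\lambda x$ gives $\langle r,\Pi r\rangle=\|r\|^2$. By (10) and Lemma 2b,
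$$
1-|\lambda|^2\lesssim\delta^2. \tag{17}
$$

We claim that $\delta\ll1$. Put $\vartheta=1-\delta/4$. In the variable $\zeta$, Parseval's identity gives
$$
\beta_j=\int h(\vartheta\zeta)\,\overline{(\Theta_{j-1}\varphi)(\zeta/\vartheta)} .
$$
Since $G=\det(I-zF_\star)/\det(I-zF)$ and $\rho(F)\le1$, the numerator of $h$ has bounded coefficients. The first factor is thus at most $c\delta^{-n}$ in modulus. So is the second, because $\sigma|\lambda_i|/\vartheta\le1-\delta/4$ for $i\le j$. Hence $1\ll\|h\|_2\le c\delta^{-2n}$, which proves the claim.

Now (17) gives $1-|\lambda|^2\ll\delta$, so (7) gives $\delta\le4/N$ eventually. Inserting this into (17) proves c). ∎

Simpson and Diehl (2026, Section 4) conjectured that a sequence of stationary points with bounded cost is uniformly stable. On $\bar{\mathcal L}$ this is true for large $N$, even without stationarity.

**Corollary 7** (Bounded cost implies uniform stability). *Almost surely, every sequence $L_N\in\bar{\mathcal L}$ with $\sup_NV_N(L_N)<\infty$ satisfies $\limsup_N\tau(L_N)<\infty$. If the $L_N$ are also stationary, then $L_N=\hat L_N$ for all large $N$.*

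*Proof.* By (16), eventually $L_N\in\mathcal L(N^\gamma)$. On this set $\bar V\le V_N+1$ for large $N$, so Lemma 3 bounds $\tau(L_N)$. The second claim follows from Step 1. ∎

## 5. Examples

Two examples show that Theorem 6a extends neither to all stationary points nor to unstable gains. In both, $n=q=1$, $C=W=1$, $L^\star=A$, and the $e_k$ are independent standard Gaussians. We use the parameter $a=A-L$, whose true value is $0$. Then $r_k(a)=\sum_{j\le k}a^{k-j}e_j$ and $\bar V(a)=1/(1-a^2)$.

**Stationary points near the boundary.**

**Proposition 8.** *There is $c>0$ such that, almost surely, $V_N$ has a stationary point in $[1/2,\,1-cN^{-2}]$ for infinitely many $N$.*

*Proof.* Put $U(a)=\|r(a)\|^2=NV_N(a)+e_0^2$ and $K=z/(1-az)$. Then $U'=2\langle r,Kr\rangle$ and $U''=2\|Kr\|^2+4\langle r,K^2r\rangle$. For $|a|\le1$ the operator norm of $K$ is at most $N$, so
$$
|U'|\le2NU,\qquad|U''|\le6N^2U. \tag{18}
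$$
At $a=1$ we have $U'(1)=Y_N^2-U(1)$, where $Y_N=\sum_{k\le N}r_k(1)$.

The variables $Y_N/N^{3/2}$ are centered Gaussians whose variances tend to $1/3$. The event $\{\limsup Y_N/N^{3/2}\ge1\}$ thus has positive probability. It is a tail event, so it is almost sure. By symmetry, $Y_N$ changes sign infinitely often.

When $Y_{N-1}Y_N\le0$, we have $Y_N^2\le r_N(1)^2\lesssim N$ by (A.1) below, whereas $U(1)\approx N^2$ by Lemma 2b. For large such $N$, it follows that $U'(1)\le-U(1)/2$. By (18), $U'<0$ on $[1-cN^{-2},1]$ for a small absolute constant $c$. Since $U'(1/2)>0$ eventually by Lemma 2a, $U'$ vanishes in between. ∎

Stabilizing stationary points are therefore not strongly consistent, and the exponent $2$ in Theorem 6c cannot be increased. For the same values of $N$, the endpoint $a=1$ is a local minimizer of $V_N$ restricted to $[-1,1]$. So uniqueness of the local minimizer also fails on $\bar{\mathcal L}$.

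**Unstable local minimizers with bounded cost.**

**Proposition 9.** *Almost surely, for large $N$ there are local minimizers $a_N$ of $V_N$ with $\liminf a_N>1$ and $\sup_NV_N(a_N)<\infty$. With probability at least $1/6$, they can be chosen so that $\limsup V_N(a_N)<1=\lim V_N(0)$.*

*Proof.* The series $f(t)=\sum_ke_kt^k$ converges almost surely on $(-1,1)$, and $\sqrt{1-t^2}\,f(t)$ is standard Gaussian. The zero-one argument above, with $t\uparrow1$, shows that $f$ has a zero $t_0\in(0,1)$. Then
$$
r_k(1/t_0)=-\sum_{j\ge1}t_0^je_{k+j}.
$$
Minkowski's inequality and the strong law of large numbers give $\limsup V_N(1/t_0)^{1/2}\le t_0/(1-t_0)$.

Choose $1<a_-<1/t_0<a_+$ with $f(1/a_\pm)\ne0$. Then $r_N(a_\pm)\sim a_\pm^Nf(1/a_\pm)$, so $V_N(a_\pm)\to\infty$. The minimum of $V_N$ on $[a_-,a_+]$ is thus eventually attained at an interior point $a_N$, with $V_N(a_N)\le V_N(1/t_0)$.

Finally, $f(0)$ and $f(1/2)$ have correlation $\sqrt3/2$, so their signs differ with probability $1/6$. On that event we may take $t_0<1/2$. ∎

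The conjecture is thus false when unstable gains are admitted. A low cost does not replace a check of $\rho(A-LC)$.

## 6. Extensions

To estimate the innovation covariance together with the gain, consider the Gaussian likelihood cost
$$
J_N(L,S)=\operatorname{Tr}(S^{-1}R_N(L))+\log\det S,\qquad S\succ0 .
$$
Simpson and Diehl (2026, Claim 1) sketch an argument for this cost under uniform stability. The next theorem needs neither a stability margin nor bounds on $S$, and the noise need not be Gaussian.

**Theorem 10** (Joint estimation). *Under Assumption 1, almost surely, for all sufficiently large $N$, the cost $J_N$ has exactly one local minimizer on $\mathcal L\times\{S\succ0\}$. It is global on this set and lies within $O(N^{-1/2}\log N)$ of $(L^\star,S^\star)$. Every other stationary point with $L\in\bar{\mathcal L}$ has a direction of negative curvature and satisfies $1-\rho(A-LC)<1/N$.*

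*Proof.* Lemma 2b, applied to the rows $\xi^\top G$, gives
$$
\xi^\top R_N(L)\xi\approx\xi^\top\Gamma\xi \tag{19}
$$
uniformly in $\xi\in\mathbb R^q$ and $L\in\bar{\mathcal L}$. So eventually $R_N\succ0$ on $\bar{\mathcal L}$. For fixed $L$, the only stationary point in $S$ is the global minimizer $S=R_N(L)$. The stationary points of $J_N$ are thus the pairs $(L,R_N(L))$ with $L$ stationary for $\ell_N=\log\det R_N$.

We first check that Step 1 of Theorem 6 applies to $\ell_N$ and $\bar\ell=\log\det\bar R$.

- The gradient of $\bar\ell$ is rational. A zero $L$ of it is stationary for $\bar V$ with $W=\bar R(L)^{-1}$, so $L=L^\star$.
- Since $\nabla\bar R(L^\star)=0$, the Hessian of $\bar\ell$ at $L^\star$ equals that of $\bar V$ with $W=(S^\star)^{-1}$.
- Since $\bar R\succeq S^\star$, we have $\det\bar R\ge c\operatorname{Tr}\bar R$. So $\bar\ell$ has compact sublevel sets.
- For small $\gamma$, eventually $R_N\succeq S^\star/2$ on $\mathcal L(N^\gamma)$. The error bound of Lemma 2a then holds there for $\ell_N-\bar\ell$, with a larger $b$.

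Hence, for small $\gamma$, $\ell_N$ has exactly one stationary point in $\mathcal L(N^\gamma)$. It minimizes $\ell_N$ on that set and converges at the stated rate. Lemma 2a gives the rate for $S$. Outside $\mathcal L(N^\gamma)$, (19) and Lemma 3 give $\det R_N\approx g=\det\Gamma\ge\operatorname{Tr}\Gamma/q\gg1$. So this minimizer is global.

Now take any sequence of stationary points $(L,S)$ with $L\in\bar{\mathcal L}\setminus\mathcal L(N^\gamma)$. Put $H=S^{-1/2}G$, $s=He$ and $\Lambda=\|H\|_\infty$. By (19), the matrix $S^{-1/2}\Gamma^{1/2}$ and its inverse have norms $\lesssim1$. Thus $\|H\|_2\approx1$. Lemma 4 with normalization (6) gives $D$ and $X$ such that
$$
E=S^{-1/2}(\partial_DG-XG)\quad\text{satisfies}\quad\|E\|_1\lesssim g^{-\alpha}\Lambda .
$$
Stationarity in the direction $D$, together with $S=R_N(L)$, yields
$$
0=\sum_{k=1}^Nr_k^\top S^{-1}Xr_k+\sum_{k=1}^Ns_k^\top(Ee)_k=\frac N2+\langle s,Ee\rangle-s_0^\top E(0)e_0 .
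$$
Here $|s_0|\lesssim1$ and $|E(0)|\le\|E\|_1$. Lemma 2c gives $N\lesssim N\Lambda^2g^{-\alpha}$, so $\Lambda\gg1$. Proposition 5 with $M=S^{-1/2}$ concludes the proof as in Step 3 of Theorem 6. ∎

For example, take $B=0$, $x_0=0$, $A$ a block shift and $C=[I\ 0\ \cdots\ 0]$. Then (1) is the vector moving average $y_k=e_k+L_1^\star e_{k-1}+\dots+L_m^\star e_{k-m}$ with zero presample noise, and $\mathcal L$ is the invertibility region. By Theorem 10, its conditional Gaussian likelihood eventually has a single local maximum on that whole region.

## 7. Conclusion

For large samples, a local minimizer of the PEM or likelihood cost that stabilizes the filter is the best stabilizing solution, and no stability margin has to be chosen beforehand. The examples show that both conditions matter, since stabilizing stationary points and unstable local minimizers can each be far from the true gain.

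Two questions remain. Our proof gives no explicit sample size from which uniqueness holds. For several outputs, we also do not know whether the margin $1/N$ in Theorem 6b can be reduced to $N^{-2+o(1)}$.

## Appendix A. Technical proofs

### Proof of Lemma 2

*Part a).* Set $e_k=0$ for $k<0$ and put $Z_N^{ij}=\sum_{k=1}^Ne_{k-i}e_{k-j}^\top$. Then $NR_N=\sum_{i,j\ge0}G_iZ_N^{ij}G_j^\top$. For each $(i,j)$, the sequence $Z_N^{ij}-\mathbb EZ_N^{ij}$ is a martingale whose increments have uniformly bounded variance. By Doob's inequality,
$$
\mathbb P\Big[\max_{N\le2^m}|Z_N^{ij}-\mathbb EZ_N^{ij}|>(1+i+j)^2m2^{m/2}\Big]\le\frac c{m^2(1+i+j)^4}.
$$
This is summable over $i,j\ge0$ and $m\ge1$. Also $|\mathbb EZ_N^{ij}-NS^\star1_{i=j}|\le ci$. By the Borel–Cantelli lemma, almost surely,
$$
|Z_N^{ij}-NS^\star1_{i=j}|\le c(1+i+j)^2\sqrt N\log N\quad\text{for all }i,j\text{ and }N\ge2 .
$$
For $i\ge1$ we have $G_i=-CF^{i-1}\Delta$. By (3), $G_i$ and its first two derivatives in $L$ are bounded by $c(1+i)^2\tau^2(1-1/\tau)^{\max(i-3,0)/2}$. Summing over $i,j$ gives a).

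*A periodogram bound.* We need a weak form of a classical estimate (see An et al., 1983). Almost surely,
$$
\sup_{|z|\le1}|\hat e(z)|=O(\sqrt N\log N). \tag{A.1}
$$
Let $e_k'=e_k1\{|e_k|\le(k+1)^{1/3}\}$. The fourth moment bound shows that $e_k'=e_k$ eventually, almost surely, and that $|\mathbb Ee_k'|\le c/(k+1)$. It therefore suffices to bound $\sum_{k\le N}(e_k'-\mathbb Ee_k')z^k$.

At a fixed point of the unit circle, Bernstein's inequality bounds the probability that its norm exceeds $\sqrt N\log N$ by $c'\exp(-c\log^2N)$. Take a union bound over $N^2$ equally spaced points and apply Borel–Cantelli. The derivative of the sum is $O(N^{7/3})$, so the error between grid points is $O(N^{1/3})$. The maximum principle gives (A.1).

*Part b).* The upper bounds follow from (4) and (A.1). The term $|(fe)_0|\le\|f\|_2|e_0|$ is negligible. So it remains to bound $\|fe\|$ from below, which we do by a small-ball argument in the style of Mendelson (2015).

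We may assume that $p$ is a row of degree at most $d$ with unit coefficient norm, and that $a=\prod_{i\le d}(1-\lambda_iz)$ with $|\lambda_i|\le1$. Fix a rational $\varepsilon\in(0,1)$, and put $\nu=1-N^{\varepsilon-1}$ and $\tilde f(z)=p(z)/a(\nu z)$. For $|\lambda|\le1$ and $|z|=\sigma$,
$$
\tfrac12|1-\lambda z|\le|1-\nu\lambda z|\le(1+N^\varepsilon)|1-\lambda z| .
$$
Writing $\|\cdot\|_{\ell^2}$ for the norm of the Taylor coefficients, we obtain
$$
\|\tilde fe\|\le c\|fe\|,\qquad\|f\|_2\le cN^{d\varepsilon}\|\tilde f\|_{\ell^2},\qquad\|\tilde f\|_{\ell^2}\ge2^{-d}. \tag{A.2}
$$

The parameters $(p,\lambda_1,\dots,\lambda_d)$ range over a fixed compact set. In the supremum norm on the unit disk, $\tilde f$ depends on them with Lipschitz constant $O(N^{d+1})$. Its Taylor tail from degree $m=\lceil N^{1-\varepsilon/2}\rceil$ on is smaller than every power of $1/N$, since $\nu^m\le\exp(-N^{\varepsilon/2})$. So there is a deterministic set of $N^{O(1)}$ row polynomials $\pi$ of degree less than $m$ that approximates every $\tilde f$ within $1/N$.

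For such a $\pi$ and $k\ge m$, the variable $|(\pi e)_k|^2$ has mean at least $c\|\pi\|_{\ell^2}^2$ and second moment at most $c'\|\pi\|_{\ell^2}^4$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded away from zero. Within a residue class of $k$ modulo $m$, these variables are independent. Hoeffding's inequality in each class gives
$$
\mathbb P\big[\|\pi e\|^2<cN\|\pi\|_{\ell^2}^2\big]\le m\exp(-c'N^{\varepsilon/2}).
$$
By a union bound and Borel–Cantelli, almost surely none of these events occurs for large $N$. The approximation error is at most $4\|e\|/N$, which tends to zero by (A.1). Hence $\|\tilde fe\|\ge c\sqrt N\|\tilde f\|_{\ell^2}$ for all $\tilde f$, and (A.2) gives $\|fe\|\ge cN^{1/2-d\varepsilon}\|f\|_2$. Intersecting over all $d$ and all rational $\varepsilon$ proves b).

*Part c).* The polynomial $\hat s$ is the Taylor truncation of $H\hat e$ at degree $N$. The Dirichlet kernel has $L^1$ norm $O(\log N)$, so (A.1) gives $\|\hat s\|_\infty\lesssim\sqrt N\Lambda$. By the maximum principle for $\hat s(z)/z^N$ on $|z|\ge\sigma$, we have $|\hat s|\le16\|\hat s\|_\infty$ on $|z|=1/\sigma$. For every signal $v$, therefore,
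$$
|\langle s,Ev\rangle|=\Big|\int_{|\zeta|=1}\hat s(\zeta/\sigma)^*E(\sigma\zeta)\hat v(\sigma\zeta)\Big|\lesssim\sqrt N\,\Lambda\|E\hat v\|_1 .
$$
The choices $v=e$ and $v=s$ give the first two bounds. The inequality $\|E\hat v\|_1\le\|E\|_2\|v\|$ gives the bound on $E^*s$, and (4) gives the bound on $Es$. ∎

### Proof of Lemma 3

Let $L\in\bar{\mathcal L}$ and $\sigma\in[3/4,1]$ with $\sigma\rho(F)<1$. Put $\mu^2=\sum_k\sigma^{2k}|G_k|^2\ge1$ and $T_\star=C(I-zF_\star)^{-1}$. By (2),
$$
G^{-1}=I+zT_\star\Delta,\qquad\det G=\frac{\det(I-zF_\star)}{\det(I-zF)} .
$$
On $|z|=1/2$ we have $|G|\le c\mu$ and $|\det G|\ge3^{-n}$, so $|G^{-1}|\le c\mu^{q-1}$ by Cramer's rule. Cauchy's estimates bound $CF_\star^i\Delta$ for $i<n$, and observability gives $|\Delta|\le c\mu^{q-1}$.

The resolvent identity gives $T=GT_\star$ and
$$
(I-zF)^{-1}=(I-zF_\star)^{-1}(I-z\Delta GT_\star).
$$
Taking $L^2$ norms on $|z|=\sigma$,
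$$
\tau_\sigma:=\sum_k\sigma^{2k}|F^k|^2\le c\mu^{2q}. \tag{A.3}
$$
With $\sigma=1$ this proves the first claim, because $\mu^2\le c\bar V$.

Now let $\sigma=1-1/N$. If $\tau_\sigma\le N/4$, then (3) applied to $\sigma F$ gives $|F^k|^2\le\tau_\sigma(1-1/(2\tau_\sigma))^k$, so $\tau\le2\tau_\sigma^2$. In every case, therefore, $\tau_\sigma\ge\min\{N/4,\sqrt{\tau/2}\}$. The second claim follows from (A.3). ∎

### Proof of Lemma 4

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- (S1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- (S2) A semialgebraic function of $t$ is $C^1$ and monotone for large $t$. It is either eventually zero or asymptotic to a nonzero multiple of a power of $t$.
- (S3) A semialgebraic family of nonempty sets has a semialgebraic selection.
- (S4) In a semialgebraic family of sets, the number of connected components is bounded.

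By (S1) and (S4), a uniformly bounded semialgebraic family of $C^1$ functions on an interval or a circle has uniformly bounded total variation. Testing a claim along a semialgebraic curve going to infinity, as we do below, is a known device (see Kurdyka et al., 2000).

*A semialgebraic substitute for the $L^1$ norm.* Let $\omega(z)=\min_i|1-\lambda_iz|$, where the $\lambda_i$ are the eigenvalues of $F$. For $E=M(\partial_DG-XG)$, put $[E]=\max_{|z|=\sigma}\omega(z)|E(z)|$. We claim that
$$
c\,[E]\le\|E\|_1\le c'\,[E]\log\frac1{1-\sigma}. \tag{A.4}
$$
The right inequality follows by integrating $1/\omega\le\sum_i|1-\lambda_iz|^{-1}$.

For the left one, each entry of $E$ has the form $p/\prod_i(1-\lambda_iz)^2$ with $\deg p\le2n$. Fix $z_0$ on the circle and consider the arc $|z-z_0|\le\omega(z_0)/2$, whose length is at least $c\,\omega(z_0)$. On this arc, $|1-\lambda_iz|\le\frac32|1-\lambda_iz_0|$ for all $i$. On at least half of it, $z$ is at distance at least $c\,\omega(z_0)$ from every zero of $p$, and hence $|p(z)|\ge c|p(z_0)|$. Integrating over that half proves (A.4).

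*Reduction to a curve.* Put $\Lambda=\|MG\|_\infty\ge1$ and
$$
\kappa(t)=\sup_{(L,\sigma):\,g=t}\ \inf_{D,\ X\in\mathcal X}\frac{[E]}\Lambda ,
$$
with $\kappa(t)=0$ if no such pair exists. Taking $D=0$ and $X$ a multiple of $I$ shows that $\kappa\le1$. The matrix $\Gamma$ is rational in $(L,\sigma)$, so $\kappa$ is semialgebraic by (S1). By (S2) and (A.4), it suffices to prove that $\kappa(t)\to0$.

Suppose not. Then (S2), (S3) and (A.4) give a semialgebraic curve $(L(t),\sigma(t))$, $t\ge t_0$, along which $g=t$ and
$$
\|M(\partial_DG-XG)\|_1\ge c\Lambda\quad\text{for all }D\text{ and all }X\in\mathcal X. \tag{A.5}
$$
Increase $t_0$ so that $L,\sigma,M,\Lambda$ are $C^1$ in $t$ and $\sigma,\Lambda$ are monotone. Put $H(t,\zeta)=M(t)G_{L(t)}(\sigma(t)\zeta)$ for $|\zeta|=1$.

*The contradiction.* The real and imaginary parts of the entries of $H/\Lambda$ are semialgebraic and bounded by one. Their variation in $t$ is thus bounded uniformly in $\zeta$, and their variation in $\zeta$ is bounded uniformly in $t$. This gives
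$$
\int_{t_0}^\infty\|\partial_t(H/\Lambda)\|_1\,dt<\infty,\qquad\|\partial_\zeta H\|_1\le c\Lambda .
$$
Choose $D=tL'(t)$ and $X=-tM^{-1}M'(t)$. In case (5), $M=(W/t)^{1/2}$, so $X=I/2$. In case (6), $\det M$ is proportional to $t^{-1/2}$, so $\operatorname{Tr}X=1/2$. Thus $X\in\mathcal X$ in both cases. By the chain rule,
$$
\frac{M(\partial_DG-XG)}{t\Lambda}=\partial_t\Big(\frac H\Lambda\Big)-\Big(\frac1\Lambda\Big)'H-\frac{\sigma'}\sigma\,\frac{\zeta\,\partial_\zeta H}\Lambda .
$$
We have $\|H\|_1\le\|H\|_2=1$, and both $1/\Lambda$ and $\log\sigma$ are bounded and monotone. The $L^1$ norm of each term on the right is therefore integrable over $[t_0,\infty)$. By (A.5), the $L^1$ norm of the left side is at least $c/t$, which is not integrable. This contradiction proves the lemma. ∎
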